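# Locally-Improving Sequences that Visit Every Policy, for MDPs with k Actions in All States but One

Claude

*Autonomous unpublished manuscript*

## Abstract

Every run of policy iteration on a Markov Decision Problem (MDP) traces a locally-improving sequence of policies. Can such a sequence contain *all* the policies? With n states and k actions per state, the answer is known to be yes if k = 2 or n = 2. For general n and k, the longest published sequences have length Ω(⌊k/2⌋ⁿ), an exponentially small fraction of kⁿ (Agarwal, Wajid, and Kalyanakrishnan 2025).

We show that the answer is yes for all n ≥ 2 and k ≥ 3, provided a single state may have a different number of actions. If n − 1 states have k actions each, and the remaining state has 2, 3, or at least 2k − 3 actions, then some MDP admits a locally-improving sequence that omits no policy. It follows that with k actions at every state, the longest possible sequence has length between 3kⁿ⁻¹ and kⁿ. Whether this length is exactly kⁿ remains open for n ≥ 3, k ≥ 4.

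## 1 Introduction

Markov Decision Problems (Puterman 2014) are the standard model of planning under uncertainty. One classical way to solve them is policy iteration (PI) (Howard 1960), which repeatedly replaces some of the current actions by actions with positive gain. The variants that replace one action at a time are Simplex algorithms on an associated linear program.

No policy recurs in a run of PI. The number of policies therefore bounds the running time of the whole family of algorithms. Let f(n, k) be the greatest number of policies that a run can visit on an MDP with n states and k actions per state. Agarwal, Wajid, and Kalyanakrishnan (2025) ask whether f(n, k) = kⁿ, and observe that even the case n = k = 3 is unresolved. They also consider MDPs whose states have different numbers of actions. We show that in this wider setting the trivial bound is attained exactly, with arbitrarily many states and arbitrarily large action sets.

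- Suppose that one state has j ≥ 2 actions, another has at least k + j − 3, and all the rest have k ≥ 3. We construct an MDP on which a sequence of improving single-state switches visits every policy (Theorem 4). In particular, it suffices to change the number of actions at one state of an n-state, k-action MDP.
- As a consequence, f(n, k) ≥ 3kⁿ⁻¹ for n ≥ 2, k ≥ 3. For each fixed k, this determines f(n, k) up to a constant factor.

The construction starts from a binary counter in the style of Klee and Minty (1972), and replaces each of its steps by a detour through the remaining actions of one state. Detours need helper actions. In the construction of Agarwal et al., every state gives up half of its actions for this purpose. Here all the helpers belong to one state, and they are reused at every level of the counter. The policies that take helper actions are themselves all visited along the way.

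Section 2 gives definitions, and Section 3 reviews earlier bounds. Section 4 explains the obstacle to be overcome and prepares a two-dimensional gadget. Section 5 proves the main result. Section 6 describes what remains open.

## 2 Markov Decision Problems

An MDP has states S = {0, 1, …, n − 1} and a terminal state. Each s ∈ S has a finite set of actions. Taking action a at s earns reward R(s, a) and leads to s′ ∈ S with probability T(s, a, s′). With the remaining probability, the process terminates. A *policy* π selects one action at each state. We write it as a string, starting with the action at state 0.

In our MDPs every action terminates with positive probability, and we use total reward. The values of π are thus the unique solution of

$$V^\pi(s)=R(s,\pi(s))+\sum_{s'\in S}T(s,\pi(s),s')V^\pi(s').$$

The same values arise under any discount factor γ close enough to 1, if the probabilities T(s, a, s′) are divided by γ.

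### 2.1 Policy Improvement

The *gain* of action a at state s under π is

$$G^\pi(s,a)=R(s,a)+\sum_{s'\in S}T(s,a,s')V^\pi(s')-V^\pi(s).$$

A policy π′ ≠ π *locally improves* π if G^π(s, π′(s)) > 0 at every state s where the two differ. The following is standard (Puterman 2014).

**Theorem 1.** *If π′ locally improves π, then V^{π′} ≥ V^π at every state, with strict inequality at some state. A policy with no positive gain is optimal.*

### 2.2 Locally-Improving Policy Sequences

A sequence of policies is *locally-improving* if each policy locally improves its predecessor and the last one is optimal. Its length is the number of its policies, which are distinct by Theorem 1. A *switch* changes the action at one state.

It is easier to design such sequences if the Bellman equations may have negative coefficients. A *signed system* assigns to each state-action pair an equation u_{s,a} v = r_{s,a}, where u_{s,a} is a row vector and v ∈ ℝⁿ is unknown. A policy π selects n equations, written U_π v = r_π. Call the system *proper* if every U_π is invertible, and there is a row vector w such that

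$$y^\pi:=wU_\pi^{-1}$$

has positive entries for every π. In a proper system, let v^π = U_π⁻¹ r_π, and define the gain of (s, a) as Δ^π(s, a) = r_{s,a} − u_{s,a} v^π. If π′ results from π by switching s to a, then

$$v^{\pi'}-v^\pi=\Delta^\pi(s,a)\,U_{\pi'}^{-1}e_s,\tag{1}$$

where e_s is the unit vector for s.

The next proposition is a form of the equivalence between MDPs and linear programs over products of simplices (Klaus 2014). Its last step is the scaling of Veinott (1969). We include a proof for completeness.

**Proposition 2.** *For every proper signed system there is an MDP, with the same states and actions, in which G^π(s, a) has the sign of Δ^π(s, a) for all π, s, a.*

*Proof.* By (1), a switch changes wv^π by a positive multiple of its gain. Hence, whatever the right-hand sides, a policy minimising wv^π has no negative gain, and a policy maximising it has no positive gain.

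For each state t, replace the right-hand sides by 𝟙[s = t], and let x^t be the solution for a minimising policy. Then wx^t > 0, because wx^t is an entry of some y^π. Moreover,

$$P(s,a,t):=\mathbb 1[s=t]-u_{s,a}x^t\ \ge\ 0 .$$

Let X be the matrix with columns x^t. For every π we have U_π X = I − P_π, and so y^π(I − P_π) = wX > 0. Since y^π > 0, the nonnegative matrix P_π has spectral radius less than 1. In particular X is invertible.

Next replace all right-hand sides by 1. Let x be the solution for a maximising policy σ, and put d = X⁻¹x. Then d = (I − P_σ)⁻¹**1** ≥ **1**, and d_s − Σ_t P(s, a, t) d_t ≥ 1 for all s, a. Define

$$T(s,a,t)=P(s,a,t)\,d_t/d_s,\qquad R(s,a)=r_{s,a}/d_s .$$

This is an MDP in which every action terminates with positive probability. Substitution gives V^π(s) = (X⁻¹v^π)_s / d_s and G^π(s, a) = Δ^π(s, a)/d_s. ∎

## 3 Known Lower Bounds on f(n, k)

Klee and Minty (1972) constructed deformed cubes with a monotone path through all their vertices. Melekopoglou and Condon (1994) obtained the same behaviour in MDPs, which shows that f(n, 2) = 2ⁿ. For larger action sets, Ashutosh et al. (2020) proved f(n, k) = Ω(k^{n/2}). Agarwal, Wajid, and Kalyanakrishnan (2025) raised this to Ω(⌊k/2⌋ⁿ), and proved f(2, k) = k². When state i has an even number k_i of actions, their general construction guarantees ∏(k_i/2) policies.

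Deterministic MDPs cannot come close to the trivial bound. Goenka et al. (2025) show that every run on them has length at most poly(n, k)·α(k)ⁿ, where α(k) = (k − 1 + √((k − 1)² + 4))/2 < k. They note that for k ≥ 3, no known lower bound for general MDPs exceeds this quantity.

The linear program of an MDP has a feasible polytope that is combinatorially a product of simplices, one for each state. Visiting every policy amounts to following a monotone Hamilton path on this polytope. For general polytopes, a Hamilton path in the graph need not be monotone in any realisation (Pfeifle and Ziegler 2004).

## 4 A Gadget on Two States

### 4.1 Design Challenge

An ordinary counter cannot visit every policy once k ≥ 3 and n ≥ 2. Suppose that a state s holds actions a, a′, a″ in turn, keeping each until all policies containing it have been visited. The switch from a to a′ takes place at an assignment σ of the other states that is best under a and worst under a′. With σ fixed, the gains at the other states are affine functions of V(s). Each has already changed sign, so σ is also worst under a″. The switch from a′ to a″ would then have to take place at σ as well, which is impossible.

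Successive switches of s must therefore be interleaved with the rest of the count. For two states, Agarwal et al. achieve this by exhausting a row of the k × k table of policies, then a column, then a row, and so on. We use their pattern in the following form.

### 4.2 Rows and Columns

Fix M ≥ 1 and positive numbers c₁, …, c_{2M}. In the (z, t)-plane, for 1 ≤ p, q ≤ M, let *row* p and *column* q be the lines

$$t=2p-1+c_{2p-1}z\qquad\text{and}\qquad t=2q-c_{2q}z .$$

Let row 0 be the line t = 0. Rows and columns meet at the z-coordinates

$$z_{p,q}=\frac{2q-2p+1}{c_{2p-1}+c_{2q}}\quad(p\ge1),\qquad z_{0,q}=\frac{2q}{c_{2q}} .$$

**Lemma 3.** *For every Z > 1 there are 0 < c₁ < … < c_{2M} < 1/Z such that*

$$Z<z_{p,M}<z_{p,M-1}<\dots<z_{p,\max(p,1)}\qquad(0\le p\le M),\tag{2}$$

$$-Z>z_{M,q}>z_{M-1,q}>\dots>z_{q+1,q}\qquad(1\le q<M).\tag{3}$$

*Proof.* Take c_r = δ^{2M+1−r} and let δ → 0. If q ≥ p, then z_{p,q} is positive and of order 1/c_{2q}. If q < p, it is negative and of order 1/c_{2p−1}. Every 1/c_r tends to infinity, and so does every ratio c_{r+1}/c_r. ∎

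No crossing of a row with a column lies in the strip |z| ≤ Z. The rest of our counter will fit into this strip.

## 5 Main Result: Visiting Every Policy

**Theorem 4.** *Fix n ≥ 2, k ≥ 3, j ≥ 2, and k₀ ≥ k + j − 3. There exist*

1. *an n-state MDP with k₀ actions at state 0, j actions at state 1, and k actions at every other state, and*
2. *an ordering of all its k₀·j·kⁿ⁻² policies, in which consecutive policies differ at one state,*

*such that the ordering is a locally-improving sequence.*

**Corollary 5.** *Fix n ≥ 2 and k ≥ 3.*

1. *If ℓ ∈ {2, 3} or ℓ ≥ 2k − 3, then some MDP with ℓ actions at one state and k actions at the other n − 1 states has a locally-improving sequence through all its ℓkⁿ⁻¹ policies.*
2. *3kⁿ⁻¹ ≤ f(n, k) ≤ kⁿ.*

*Proof.* For the first part, take (k₀, j) = (k, ℓ) if ℓ ≤ 3, and (k₀, j) = (ℓ, k) otherwise. For the second, take ℓ = 3 and add k − 3 copies of an existing action to the exceptional state. ∎

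We first describe the sequence, then the MDP, and then check that every switch has positive gain. Until the last step of the proof we assume k₀ = k + j − 3.

### 5.1 Policy Sequence

Put m = k − 2 and b = j − 2. The actions are named as follows.

| State | Actions |
|---|---|
| 0 | ⊥, h₁, …, h_m, g₁, …, g_b |
| 1 | W, B, o₁, …, o_b |
| 2, …, n − 1 | W, B, o₁, …, o_m |

The actions W and B form the binary counter. The helpers g_q serve state 1, and the helpers h_q serve all later states.

For 1 ≤ i ≤ n, a *suffix at i* is a string of actions for states i, …, n − 1. We classify suffixes as *low* or *high* by three rules.

- The empty suffix is high, as is every suffix beginning with some o_p.
- Wρ has the same type as ρ.
- Bρ has the opposite type to ρ.

Define (L_ρ, H_ρ) = (W, B) if ρ is low, and (L_ρ, H_ρ) = (B, W) if ρ is high. Thus L_ρρ is low and H_ρρ is high.

For 1 ≤ i ≤ n − 1 and each suffix ρ at i + 1, we define a sequence Q_i(ρ) that leads

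$$\text{from }\ \bot\,W^{i-1}L_\rho\,\rho\ \text{ to }\ \bot\,W^{i-1}H_\rho\,\rho .\tag{4}$$

To switch a state *through* a list of actions is to make one switch for each entry. A descending list such as o_m, …, o_{p+1} is empty when p = m.

**The sequence Q₁(ρ).** If b = 0, switch state 1 from L_ρ to H_ρ. Otherwise, switch state 1 to o₁, and then do the following for p = 1, …, b.

- (b) Switch state 0 through h₁, …, h_m.
- (c) Switch state 0 to g_b.
- (d) Switch state 0 through g_{b−1}, …, g_p.
- (e) Switch state 1 through L_ρ, H_ρ, o_b, …, o_{p+1}.
- (f) Switch state 0 to ⊥.

**The sequence Q_i(ρ) for i ≥ 2.** Follow Q_{i−1}(L_ρρ), which ends at ⊥W^{i−2}B L_ρ ρ. Switch state i to o₁. Then do the following for p = 1, …, m.

- (a) Follow Q_{i−1}(o_pρ), which leads from ⊥W^{i−2}B o_p ρ to ⊥W^{i−1}o_p ρ.
- (b) Switch state 0 through h₁, …, h_m.
- (c) Switch state i − 1 to B.
- (d) Switch state 0 through h_{m−1}, …, h_p.
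- (e) Switch state i through L_ρ, H_ρ, o_m, …, o_{p+1}.
- (f) Switch state 0 to ⊥.

For p < m, round p ends where round p + 1 begins. Round m ends at ⊥W^{i−2}B H_ρ ρ. From there, finish by following Q_{i−1}(H_ρρ). This establishes (4).

**The full sequence.** Follow Q_{n−1} with the empty suffix, which ends at ⊥W^{n−1}. Then make a *closing round*.

- (b) Switch state 0 through h₁, …, h_m.
- (c) Switch state n − 1 to B.
- (d) Switch state 0 through h_{m−1}, …, h₁.

For example, with n = k = j = 3 the sequence is as follows, read line by line.

> ⊥WB, ⊥oB, hoB, goB, gWB, gBB, ⊥BB,
> ⊥Bo, ⊥oo, hoo, goo, gBo, gWo, ⊥Wo,
> hWo, hBo, hBB, hBW,
> ⊥BW, ⊥oW, hoW, goW, gBW, gWW, ⊥WW,
> hWW, hWB.

**Lemma 6.** *The full sequence has k₀·j·kⁿ⁻² terms.*

*Proof.* Let N_i be the number of switches in Q_i(ρ). Round p of Q₁ has m + 4 + 2(b − p) switches. Hence, including when b = 0,

$$N_1=1+b(m+b+3)=(m+b+1)(b+2)-(2m+1)=k_0j-(2m+1).$$

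For i ≥ 2 there are m + 2 = k recursive calls, and steps (b)–(f) of round p make m + 4 + 2(m − p) switches. Therefore

$$N_i=kN_{i-1}+1+m(2m+3)=kN_{i-1}+(k-1)(2m+1).$$

By induction, N_i = k₀jk^{i−1} − (2m + 1). The closing round adds 2m switches, for a total of k₀jkⁿ⁻² − 1. ∎

### 5.2 Family of MDPs

We specify a signed system in the unknowns v₀, …, v_{n−1}. The symbol v_n denotes the constant 3ⁿ. Let M = max(m, b). The parameters c₁, …, c_{2M} ∈ (0, 1) and ε ∈ (0, 1) will be fixed below.

| State | Action | Equation |
|---|---|---|
| 0 | ⊥ | v₀ = 0 |
| 0 | h_q | v₀ = v₁ + ε(2q − c_{2q}v₁) |
| 0 | g_q | v₀ = (2q − (v₁ − 3)/ε) / c_{2q} |
| i ≥ 1 | W | v_i = (v_{i−1} + v_{i+1})/2 |
| i ≥ 1 | B | v_i = v_{i−1} − v_{i+1} + 3^{i+1} |
| i ≥ 1 | o_p | v_i = 3^i + ε(2p − 1 + c_{2p−1}v_{i−1}) |

Each equation is put in the form u_{s,a}v = r_{s,a} with coefficient 1 on v_s. The gain of an action is then its right-hand side in the table minus v_s. The equations of states i ≥ 1 also make sense at ε = 0.

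**Lemma 7.** *Let 0 ≤ ε < 1, and let ρ be a suffix at i. Its equations determine v_i, …, v_{n−1} from v_{i−1}, and give*

$$v_i=\mu_\rho v_{i-1}+\nu_\rho ,$$

*where μ_ρ ∈ [0, 1] and ν_ρ are continuous in ε. If ρ begins with W or B, then μ_ρ ≥ 1/2. At ε = 0:*

- *if ρ is low, then ν_ρ ≤ 0;*
- *if ρ is high, then ν_ρ ≥ 3^i, with strict inequality if ρ begins with W or B.*

*Proof.* We use induction on the length of the suffix. The claims are immediate for the empty suffix, and for one that begins with o_p. If ρ is a suffix at i + 1, substitution gives

$$\mu_{W\rho}=\frac1{2-\mu_\rho},\quad \nu_{W\rho}=\frac{\nu_\rho}{2-\mu_\rho},\qquad \mu_{B\rho}=\frac1{1+\mu_\rho},\quad \nu_{B\rho}=\frac{3^{i+1}-\nu_\rho}{1+\mu_\rho}.$$

Both denominators lie in [1, 2]. Now let ε = 0. If ρ is high, then ν_{Wρ} ≥ 3^{i+1}/2 > 3^i and ν_{Bρ} ≤ 0. If ρ is low, these two conclusions are exchanged. ∎

**Lemma 8.** *For 0 < ε < 1 the system is proper. Moreover, a switch at state s has positive gain if and only if it increases v_s.*

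*Proof.* Every equation at state 0 has the form v₀ = λ₀v₁ + constant, with λ₀ < 1. This is the only property of state 0 that we use. By Lemma 7, the other equations of a policy give v₁ = μv₀ + ν with μ ∈ [0, 1]. Since λ₀μ < 1, the matrix U_π is invertible.

Consider x = U_π⁻¹e_s, and put x_n = 0. The vector x satisfies the equations of π with all constants deleted, except that 1 is added at state s.

For i < s we claim that x_i = λ_i x_{i+1} with λ_i < 1. This holds for i = 0. Given λ_{i−1} < 1, the actions W, B, and o_p yield λ_i = 1/(2 − λ_{i−1}), −1/(1 − λ_{i−1}), and 0, respectively. For i > s, Lemma 7 gives x_i = μ_i x_{i−1} with μ_i ∈ [0, 1].

The equation at s therefore becomes Dx_s = 1, where D is one of

$$1-\lambda_0\mu_1,\qquad 1-\tfrac12(\lambda_{s-1}+\mu_{s+1}),\qquad 1-\lambda_{s-1}+\mu_{s+1},\qquad 1-\varepsilon c_{2p-1}\lambda_{s-1}.$$

All four are positive. So x_s > 0, and the second claim follows from (1).

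Also x_i ≥ 0 for i > s, so the last nonzero entry of x is positive. There are finitely many pairs (π, s). Hence w = (1, K, …, Kⁿ⁻¹) satisfies wx > 0 for all of them when K is large. ∎

Our MDP is the one that Proposition 2 produces from this system.

It remains to fix the parameters. For a suffix ρ at i that begins with W or B, let

$$\zeta_\rho=\frac{3^i-\nu_\rho}{\mu_\rho},\quad\text{evaluated at }\varepsilon=0 .$$

These numbers do not depend on the c_r. Choose Z greater than 3ⁿ and greater than every |ζ_ρ|. By Lemma 7,

$$Z>\zeta_{L_\rho\rho}>0>\zeta_{H_\rho\rho}>-Z\tag{5}$$

for every suffix ρ at 2, …, n. Choose the c_r by Lemma 3. Finally, take ε sufficiently small.

### 5.3 Proof of Theorem 4

All limits below are for ε → 0, with the other parameters fixed. There are finitely many switches, so it suffices to show that each has positive gain for small ε. We first evaluate two kinds of policies.

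**Straight policies.** For 1 ≤ i ≤ n − 1, a straight policy of level i has the form h_q W^{i−1} o_p ρ. A straight policy of level n has the form h_q Wⁿ⁻¹.

At ε = 0, the equations of such a policy force v_i = 3^i, v₀ = v₁, and equal consecutive differences along v₀, …, v_i. These conditions have a unique solution. By continuity,

$$v_0,\dots,v_i\ \longrightarrow\ 3^i\in(0,Z).\tag{6}$$

**Column policies.** A column policy of level i and index q begins with g_q if i = 1, and with h_q W^{i−2} B if 2 ≤ i ≤ n. Put

$$z=v_{i-1},\qquad t=(v_i-3^i)/\varepsilon .$$

For i ≥ 2, the equations of W^{i−2}B at states 1, …, i − 1 give

$$v_0-v_1=v_1-v_2=\dots=v_{i-2}-v_{i-1}=v_i-3^i .\tag{7}$$

Combining this with the equation at state 0, we obtain, for every i ≥ 1,

$$v_0=z+(i-1)\varepsilon t,\qquad t=2q-c_{2q}\bigl(z+\max(i-2,0)\,\varepsilon t\bigr).$$

In the limit, the second equation is column q of Section 4.2, *whatever the level*. This is why one set of helpers can serve all the states.

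The suffix at i supplies a second equation in z and t. In each case the resulting pair of equations is nonsingular at ε = 0, so z has the following limit.

| Suffix at i | Equation | Limit z* of z |
|---|---|---|
| begins with o_p | t = 2p − 1 + c_{2p−1}z | z_{p,q} |
| σ, beginning with W or B | 3^i + εt = μ_σ z + ν_σ | ζ_σ |
| empty | t = 0 | z_{0,q} |

Consequently,

$$v_0\to z^*,\qquad v_{i-1}\to z^*,\qquad (v_i-3^i)/\varepsilon\to 2q-c_{2q}z^* .\tag{8}$$

We now check the switches that Q_i(ρ) makes outside its recursive calls. We treat the closing round as level i = n with p = 0. Write m₁ = b, and m_i = m for i ≥ 2. By Lemma 8, it is enough to show that a switch at s increases v_s.

**Case 1: the switch of state i away from L_ρ while state 0 takes ⊥.** Before and after this switch we have v₀ = 0. By (7), or trivially if i = 1, both policies satisfy

$$v_{i-1}=(i-1)(3^i-v_i).$$

Together with v_i = μv_{i−1} + ν from Lemma 7, this gives a pair of equations that is nonsingular at ε = 0.

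Consider the limit before the switch. The suffix at i is low, so ν ≤ 0. If v_i ≥ 3^i, then v_{i−1} ≤ 0 and hence v_i ≤ 0, a contradiction. So the limit of v_i is less than 3^i. After a switch to o₁, the limit is 3^i. If i = 1 and b = 0, the switch is to H_ρ, and the limit of v₁ exceeds 3 by Lemma 7.

**Case 2: step (b).** The switch from ⊥ to h₁ takes v₀ from 0 to a number tending to 3^i, by (6). The remaining switches are made from straight policies. The gain of h_{q+1} when h_q is in use is

$$\varepsilon\bigl(2-(c_{2q+2}-c_{2q})v_1\bigr).$$

This is positive because 0 < v₁ < Z and c_{2q+2} < 1/Z.

**Case 3: step (c).** This is a switch at state i − 1, also when i = 1. It leads from a straight policy of level i to a column policy of level i and index m_i. By (6) and (8), the limit of v_{i−1} goes from 3^i < Z to z_{p,m_i}. The latter exceeds Z by (2).

**Case 4: step (d).** These switches are at state 0. They pass through column policies whose indices q decrease from m_i to max(p, 1). The limits of v₀ are the numbers z_{p,q}, which increase by (2).

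**Case 5: step (e).** These switches are at state i. They pass through column policies of index p. The successive values of z* are

$$z_{p,p}\ >\ \zeta_{L_\rho\rho}\ >\ \zeta_{H_\rho\rho}\ >\ z_{m_i,p}\ >\ \dots\ >\ z_{p+1,p},$$

where the inequalities follow from (2), (5), and (3). The last part of (8) shows that v_i increases at each switch.

**Case 6: step (f).** Before the switch, v₀ tends to z_{p+1,p} if p < m_i, and to ζ_{H_ρρ} if p = m_i. Both numbers are negative. After the switch, v₀ = 0.

Every switch thus has positive gain in the signed system, and hence in the MDP. By Theorem 1, no policy is repeated. By Lemma 6, every policy occurs. The last policy dominates all the others, so it is optimal. This proves the theorem for k₀ = k + j − 3.

**Larger k₀.** Let k₀ = k + j − 3 + e, and keep ε small and fixed. Replace ⊥ by actions ⊥₀, …, ⊥_e, where ⊥_r has the equation

$$v_0=\eta r(v_1-1)$$

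for a sufficiently small η > 0. The proof of Lemma 8 still applies. By continuity, every switch of the old sequence keeps a positive gain, whichever copy of ⊥ it involves.

Consider a policy ⊥σ. By Lemma 7, it has v₁ < 1 if σ is low, and v₁ > 1 if σ is high. The gain from ⊥_r to ⊥_{r′} is η(r′ − r)(v₁ − 1). We can therefore replace ⊥σ by its e + 1 copies, visited with r increasing if σ is high, and decreasing if σ is low.

We must check that these runs fit together whenever two consecutive policies both take ⊥. Such pairs arise only in Case 1. For i = 1, the suffix at 1 changes from low to high. For i ≥ 2, the switch leads from the last policy of some Q₁ to the first policy of another, so the suffix at 1 changes from high to low. In both situations, one run ends with the copy of ⊥ that begins the next. The enlarged sequence is therefore locally-improving and contains every policy. ∎

## 6 Summary and Outlook

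We have shown that improving switches can visit every policy of an MDP with arbitrarily many k-action states, provided one further state has 2, 3, or at least 2k − 3 actions. For these action counts, the number of policies is the exact worst case for the PI family. In geometric terms, a product of any number of equal-dimensional simplices with one segment or triangle has a realisation with a monotone Hamilton path.

For k actions at every state, Corollary 5 gives f(n, k) = Θ(kⁿ) for each fixed k ≥ 3, and its two bounds coincide at k = 3. Together with the upper bound of Goenka et al. (2025), this separates stochastic from deterministic MDPs by a factor exponential in n.

We have not determined whether f(n, k) = kⁿ for n ≥ 3 and k ≥ 4. Our construction meets the difficulty in one place. Every state i ≥ 2 can share the helpers h_q, because its predecessor chooses between W and B, and thereby between straight and column policies. State 1 has no such predecessor, and needs j − 2 helpers of its own. It remains open whether this cost can be avoided, or whether equal action counts force some policies to be skipped.

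## References

Agarwal, P.; Wajid, M. S.; and Kalyanakrishnan, S. 2025. An Improved Lower Bound on the Length of Locally-Improving Policy Sequences in MDPs with Large Action Sets. AAAI Press.

Ashutosh, K.; Consul, S.; Dedhia, B.; Khirwadkar, P.; Shah, S.; and Kalyanakrishnan, S. 2020. Lower Bounds for Policy Iteration on Multi-action MDPs. In *Proceedings of the 59th IEEE Conference on Decision and Control*, 1744–1749.

Goenka, R.; Gupta, E.; Khyalia, S.; Agarwal, P.; Wajid, M. S.; and Kalyanakrishnan, S. 2025. Upper Bounds for All and Max-Gain Policy Iteration Algorithms on Deterministic MDPs. *Mathematics of Operations Research*. arXiv:2211.15602.

Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.

Klaus, L. 2014. A Strongly Polynomial Reduction for Linear Programs over Grids. arXiv:1405.1827.

Klee, V.; and Minty, G. J. 1972. How Good Is the Simplex Algorithm? In *Inequalities III*, 159–175. Academic Press.

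Melekopoglou, M.; and Condon, A. 1994. On the Complexity of the Policy Improvement Algorithm for Markov Decision Processes. *ORSA Journal on Computing*, 6(2): 188–192.

Pfeifle, J.; and Ziegler, G. M. 2004. On the Monotone Upper Bound Problem. *Experimental Mathematics*, 13(1): 1–12.

Puterman, M. L. 2014. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Veinott, A. F., Jr. 1969. Discrete Dynamic Programming with Sensitive Discount Optimality Criteria. *Annals of Mathematical Statistics*, 40(5): 1635–1660.
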